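# Phase Retrieval with Two Masks: A Characterization of Exact Convex Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two masked Fourier intensity patterns can suffice for a semidefinite program to recover almost every signal. Jaganathan, Eldar and Hassibi exhibited one such pair of masks and asked which other pairs work. We determine all pairs of nonnegative masks with this property, in every dimension. The ratio of the masks must take two values, one of them on a set which is closed under $a+b-c$ and is not centrally symmetric. For images and volumes, every such set can be used. In one dimension, exactly five types survive up to reflection: the first sample, the second sample, the first together with the penultimate sample, every third sample, and every fourth sample. We also explain the phase transition observed when one mask blocks the first $t$ of $n$ samples. Recovery is governed by whether a polynomial with $t-1$ terms can follow the phase difference of the two diffracted fields. For Gaussian signals, the program succeeds with high probability if $t\le cn$ and fails with high probability if $t\ge(\sqrt3-1+\epsilon)n$.**

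***Index Terms*—phase retrieval, mask design, autocorrelation, semidefinite programming, phase transition**

## I. Introduction

Detectors in diffraction experiments record the intensity of a Fourier transform and lose its phase. Restoring the signal from such data is the phase retrieval problem (see [2], [3] for surveys). A standard way to remove its ambiguities is to repeat the experiment with several masks. The quadratic equations can then be relaxed to a semidefinite program [4], [5]. The guarantees for this program are of two kinds.

*(i) Random masks*: Candès et al. [6] proved recovery from $O(\log^4 n)$ masks. This was lowered to $O(\log^2 n)$ by Gross et al. [7], and to the optimal order by Huang and Li [8].

*(ii) Specific masks*: Jaganathan, Eldar and Hassibi [1] showed that two oversampled patterns suffice for almost all signals, if one mask is open and the other blocks the first sample. Jaganathan and Hassibi [9] treated three masks which reveal the auto- and cross-correlations of two parts of the signal (see also [10], [11]). Kech [12] gave explicit measurements which work for all signals, but they do not come from masks.

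Each result of the second kind verifies one design. Which designs work at all is a question raised in [1] and again in [13]. The experiments in [1] also showed an unexplained transition near $t=n/2$ when the second mask blocks the first $t$ samples. Uniqueness theorems, such as [14], [15], do not answer these questions, because the relaxation can have solutions of higher rank even when the signal is unique.

Our main result is a complete list of the pairs of nonnegative (absorbing) masks for which the program recovers almost every signal. The list includes new binary designs, such as blocking every third or every fourth sample, whereas blocking every second or every fifth sample fails. For Gaussian signals, we then prove that the transition seen in [1] takes place at $t$ proportional to $n$.

Section II sets up the convex program. Section III states the characterization, and Section IV treats random signals. Section V concludes. The theorems are proved in the Appendix.

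## II. Convex Formulation of Phase Retrieval

Signals $\mathbf x$ are complex arrays indexed by a box $\Omega=\prod_{i=1}^{\nu}\{0,\dots,n_i-1\}$. For $\nu=1$ we write $n=n_1$. The oversampled Fourier intensity behind a mask $d_l$ is equivalent to the autocorrelation of the masked signal. The program of [1] is

$$
\begin{aligned}
&\text{find} && \mathbf X\succcurlyeq 0\\
&\text{subject to} && \sum_j d_l[j]\overline{d_l[j+k]}\,\big(X_{j,j+k}-x[j]\overline{x[j+k]}\big)=0 \quad\text{for all } k\in\mathbb Z^\nu,\ l=1,2 .
\end{aligned}\tag{1}
$$

We say that (1) *recovers* $\mathbf x$ if $\mathbf x\mathbf x^\star$ is its only feasible point. A pair of masks is *universal* if (1) recovers Lebesgue-almost every $\mathbf x$.

Write $\mathbf X\succcurlyeq0$ as a Gram matrix, $X_{jk}=\langle \mathbf f_j,\mathbf f_k\rangle$, with the inner product linear in its first argument. On the torus $z=e^{i\theta}$, put

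$$F=\sum_j x[j]z^j,\qquad \mathbf F=\sum_j\mathbf f_jz^j .$$

In the same way, every polynomial formed linearly from $\mathbf x$ has a vector-valued counterpart, printed in bold. The constraints of (1) say that

$$\Big\|\sum_j d_l[j]\mathbf f_jz^j\Big\|=\Big|\sum_j d_l[j]x[j]z^j\Big|\quad\text{for all }\theta,\ l=1,2.$$

We identify signals with their polynomials. Divisibility refers to Laurent polynomials, so monomials are units.

Our basic test for success is a form of the coprimality criterion of [9], [10].

**Lemma II.1.** *Let $P,Q$ be nonzero and coprime. If $\|\mathbf P\|=|P|$, $\|\mathbf Q\|=|Q|$ and $\langle\mathbf P,\mathbf Q\rangle=P\bar Q$, then $\mathbf P=P\mathbf C$ and $\mathbf Q=Q\mathbf C$ for a Laurent polynomial $\mathbf C$ with $\|\mathbf C\|=1$. If $\mathbf F=F\mathbf C$ for such a $\mathbf C$, and $\mathbf x$ has no zero entry, then $\mathbf X=\mathbf x\mathbf x^\star$.*

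*Proof:* Expanding gives $\|Q\mathbf P-P\mathbf Q\|^2=0$, so $P$ divides $\mathbf P$. In each variable, extreme exponents add under multiplication. Hence $\mathbf F=F\mathbf C$ forces $\mathbf C$ to be constant. ■

Our basic test for failure is strict feasibility.

**Lemma II.2.** *If some $\mathbf X_0\succ0$ is feasible for some signal $\mathbf x_0$, the pair is not universal.*

*Proof:* For all $\mathbf x$ near $\mathbf x_0$, the matrix $\mathbf X_0+\mathbf x\mathbf x^\star-\mathbf x_0\mathbf x_0^\star$ is positive definite and feasible for $\mathbf x$. ■

## III. Characterization of the Universal Masks

Let $\rho j=(n_1-1,\dots,n_\nu-1)-j$ be the central reflection of $\Omega$. Call $A\subset\Omega$ *closed* if

$$a,b,c\in A,\quad a+b-c\in\Omega\quad\Longrightarrow\quad a+b-c\in A .$$

The intersection of $\Omega$ with a coset of any subgroup of $\mathbb Z^\nu$ is closed.

**Theorem III.1.** *Let $n\ge7$ if $\nu=1$, and let all $n_i\ge4$ if $\nu\ge2$. A pair of nonnegative masks is universal if and only if there is a partition of $\Omega$ into nonempty sets $A$ and $B$ such that:*

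*(i) the masks have no common zero, and $d_2/d_1$ takes one value in $(0,\infty)$ on $B$ and one different value in $[0,\infty]$ on $A$;*

*(ii) $A$ is closed;*

*(iii) $\rho A\neq A$;*

*(iv) if $\nu=1$, then $A$ or $\rho A$ is one of*

$$\{0\},\qquad\{1\},\qquad\{0,n-2\},\qquad \Omega\cap(s+3\mathbb Z),\qquad\Omega\cap(s+4\mathbb Z).$$

For binary masks, this says that one mask is fully open and the other blocks exactly $A$. The pair of [1] is the case $A=\{0\}$. For images, one may block any off-center pixel, any off-center row, or any lattice pattern which is not centrally symmetric.

Condition (iii) excludes the conjugate-flipped signal. In particular, the uniqueness statement [1, Theorem II.1] needs an extra hypothesis: an open mask and a mask blocking both end samples satisfy its assumptions, but cannot distinguish a signal from its conjugate flip.

The restriction to nonnegative masks matters. Take $d_1\equiv1$ and $d_2=(1,c,1,c,\dots)$ with $c\notin\mathbb R$ and $|c|\ne1$. The even and odd lags then give the auto- and cross-correlations of the even and odd samples, so this pair is universal by Lemma II.1.

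## IV. Recovery of Random Signals

A pair which is not universal may still recover most signals. In this section $\nu=1$ and $d_1\equiv1$. Let $Z=\sum_j d_2[j]x[j]z^j$ be the field behind the second mask.

We first consider masks with $d_2[j]=1$ for all $j\ge t$, where $1\le t<n$. The *blocking mask* is the one with $d_2[j]=0$ for $j<t$.

**Theorem IV.1.** *(a) Let $\mathbf x$ have no zero entry, and let $F,Z$ be coprime. Suppose that no trigonometric polynomial $p\neq0$ of degree at most $t-1$ satisfies $\operatorname{Re}(pF\bar Z)\ge0$ everywhere. Then (1) recovers $\mathbf x$. For the blocking mask, only $p\in\operatorname{span}(z,\dots,z^{t-1})$ need be considered.*

*(b) For the blocking mask, if some $p\in\operatorname{span}(z,\dots,z^{t-1})$ satisfies $\operatorname{Re}(pF\bar Z)>0$ everywhere, then (1) does not recover $\mathbf x$.*

Apart from the boundary case, the blocking mask therefore fails exactly when $t-1$ coefficients suffice to follow the phase of $Z/F$ to within $\pi/2$.

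Now let $\mathbf x$ have i.i.d. standard complex Gaussian entries. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem IV.2.** *(a) For every $K\ge1$ there is $c>0$ with the following property. If $t\le cn$ and $1/K\le|1-d_2[j]|\le K$ for all $j<t$, then (1) recovers $\mathbf x$ with high probability.*

*(b) For the blocking mask with $t\ge(\sqrt3-1+\epsilon)n$ and fixed $\epsilon>0$, the program fails with high probability.*

Part (a) includes the blocking mask. It also applies when $t$ is fixed and the first $t$ entries are drawn from any distribution with no atom at $1$. The failures reported in [1] for such masks thus disappear as $n$ grows. Generic periodic masks succeed as well, although none of the following pairs is universal.

**Theorem IV.3.** *Fix an odd $q\ge3$ and distinct positive numbers $r_0,\dots,r_{q-1}$. If $d_2[j]=r_{j\bmod q}$ for all $j$, then (1) recovers $\mathbf x$ with high probability.*

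## V. Conclusion

We have found all pairs of absorbing masks for which the convex program recovers almost every signal. We have also reduced the transition for the blocking mask to an approximation problem, and placed it between $cn$ and $0.733n$. We have not shown that it has a single sharp location, nor decided whether that location is $n/2$. The classification of signed and complex masks, and noise bounds for the new pairs, also remain open.

## VI. Appendix

### A. Proof of Theorem III.1: necessity of (i)–(iii)

Assume that the pair is universal. Put $m_j=(d_1[j],d_2[j])$. The datum at lag $k$ is $\sum_j(m_j\circ m_{j+k})X_{j,j+k}$, where $\circ$ is the entrywise product. No $m_j$ is zero, since $X_{jj}$ would then be unconstrained. Multiplying $m_j$ by a positive number is a change of variables and preserves universality.

*Two values.* Suppose that $d_2/d_1$ takes one value, or at least three. In the latter case choose $j$ with an intermediate value, and in the former choose any $j$. Then $m_j\circ m_j=\sum_iw_i\,m_i\circ m_i$ with all $w_i>0$. So $\operatorname{diag}(w)$ is feasible for the signal $z^j$, contradicting Lemma II.2.

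There are therefore two level sets $A,B$, and we rescale so that $m_j\in\{m_A,m_B\}$. The vectors $m_A\circ m_A$ and $m_B\circ m_B$ form a basis of $\mathbb R^2$. Write

$$m_A\circ m_B=\alpha\, m_A\circ m_A+\beta\, m_B\circ m_B .$$

If the two values are $0$ and $\infty$, then $\alpha=\beta=0$. Otherwise, after exchanging the masks if necessary, we may take $m_A=(1,r_A)$ and $m_B=(1,r_B)$. Then $\alpha=r_B/(r_A+r_B)$ and $\beta=r_A/(r_A+r_B)$. In all cases $\alpha,\beta\ge0$ and $4\alpha\beta<1$. Moreover, $\alpha>0$ exactly when the value on $B$ lies in $(0,\infty)$.

Each pair $(j,j+k)$ is of type $AA$, of type $BB$, or mixed. Let $S_{AA},S_{BB},S_{\rm mix}$ be the corresponding sums of $X_{j,j+k}$. The data at lag $k$ are equivalent to

$$S_{AA}+\alpha S_{\rm mix},\qquad S_{BB}+\beta S_{\rm mix}.\tag{2}$$

**Claim.** *If lag $k$ has a mixed pair, then either $\alpha>0$ and it has no $AA$ pair, or $\beta>0$ and it has no $BB$ pair.*

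Suppose not. Let $a\in A$ and $b\in B$ form a mixed pair at lag $k$. Choose $s>2\beta$ with $2\alpha s<1$, and consider the signal $z^a+sz^b$. Define a block-diagonal matrix as follows.

- Its $A$ block has trace $1$. Off the diagonal, it has the entry $\alpha s$ at one $AA$ pair of lag $k$, the transposed entry, and zeros elsewhere.
- Its $B$ block has trace $s^2$, and similarly the entry $\beta s$ at one $BB$ pair.

No pair is needed when the entry is zero. Since $\alpha s<1/2$ and $\beta s<s^2/2$, the diagonals can be chosen to make both blocks positive definite. The matrix is feasible by (2), contradicting Lemma II.2. This proves the claim.

*Closedness.* Some coordinate direction, say $e_1$, has a mixed pair. By the claim, we can name the sets so that $\alpha>0$ and $e_1\notin A-A$. This gives (i).

Let $a,a+k\in A$. We show that lag $k$ has no mixed pair, which is (ii).

If $|k_1|\le n_1-2$, one of the translates of $(a,a+k)$ by $\pm e_1$ lies in $\Omega$. It is a $BB$ pair, and the claim applies.

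If $|k_1|=n_1-1$, every pair $(c,c+k)$ has $c_1=a_1$. If one of its points lies in $A$, then $c-a\in A-A$. By the first case, lag $c-a$ has no mixed pair. Hence both $c$ and $c+k$ lie in $A$.

*Reduced data.* Under (i) and (ii), $S_{\rm mix}=0$ at lags in $A-A$, and $S_{AA}=0$ at all other lags. So (2) determines all three sums. Write $F=U+V$, with $U$ supported on $A$ and $V$ on $B$. The constraints of (1) become

$$\|\mathbf U\|=|U|,\qquad\|\mathbf V\|=|V|,\qquad\operatorname{Re}\langle\mathbf V,\mathbf U\rangle=\operatorname{Re}(V\bar U).\tag{3}$$

If $\rho A=A$, the signal $\overline{x[\rho j]}$ has the same data (3) as $\mathbf x$. For almost all $\mathbf x$ it is not a multiple of $\mathbf x$. This proves (iii).

### B. Proof of Theorem III.1: sufficiency

Assume (i)–(iv), and put $J=\operatorname{Im}(V\bar U)$. For almost every $\mathbf x$, no entry vanishes, $U$ and $V$ are coprime, and every frequency in $(B-A)\cup(A-B)$ occurs in $J$. Since $J$ has mean zero, it changes sign.

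Let $\mathbf X$ be feasible. By (3),

$$\langle\mathbf V,\mathbf U\rangle=V\bar U-ih$$

for a real trigonometric polynomial $h$. Its frequencies lie in $B-A$, and hence in $(B-A)\cap(A-B)$ because $h$ is real. The Cauchy–Schwarz inequality gives $(J-h)^2\le J^2$, that is,

$$h(2J-h)\ge0.\tag{4}$$

In particular, $h$ vanishes at every real zero of $J$. If $h=0$, Lemma II.1 gives $\mathbf X=\mathbf x\mathbf x^\star$.

*It suffices to show that $J$ divides $h$.* Let $a$ and $b$ be the lexicographically smallest and largest points of $A$. If $b=\rho a$, then $\rho c=a+b-c\in A$ for every $c\in A$, contrary to (iii). After reflecting if necessary, we may assume $b<\rho a$.

Then $\rho 0\in B$. The frequency $N=\rho0-a=\rho a$ lies in $B-A$ and exceeds every element of $A-B$. It therefore occurs in $J$ but not in $h$. If $h=gJ$, then $g$ is constant, because the frequencies of $h$ are among those of $J$. The frequency $N$ now forces $g=0$.

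*Case 1: $\nu\ge2$.* We use Bertini's theorem in the following form [16]: over $\mathbb C$, a linear system with no fixed component, whose associated map has image of dimension at least two, has a reduced and irreducible general member. We also use that a nonzero polynomial in $(\mathbf x,\mathbf y)$ is nonzero at $(\mathbf x,\bar{\mathbf x})$ for almost every $\mathbf x$.

General polynomials supported on $A$ and on $-A$ are coprime, so $U$ and $\bar U$ are coprime almost everywhere. Fix such a $U$. Consider the linear system $V\bar U-WU$ on $(\mathbb C\setminus0)^\nu$, where $V$ and $W$ are independent and supported on $B$ and $-B$. It has no fixed component.

Some coordinate direction $e$ has a mixed pair, so $e\notin A-A$ by (ii). Every line of $\Omega$ in that direction contains at least two points of $B$. Thus $B$ has affine dimension at least two, and so does the image of the associated map in the sense of algebraic dimension. Bertini's theorem shows that $J$ is irreducible for almost every $\mathbf x$. (The use of irreducibility in multidimensional phase retrieval goes back to [14].)

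Since $J$ changes sign, its real zero set has dimension $\nu-1$. A complex variety of dimension at most $\nu-2$ meets the real torus in dimension at most $\nu-2$. So the real zeros are Zariski dense in the irreducible hypersurface $J=0$. As $h$ vanishes on them, $J$ divides $h$.

In the remaining cases $\nu=1$, and almost every signal has one more property:

(G) $U$ has no real zero, and no two real zeros of $J$ differ by $\pi/2$, $2\pi/3$ or $\pi$.

Indeed, $B$ contains two adjacent integers, so the values of $V$ at two distinct points can be prescribed freely. For fixed $U$, $\theta$ and $\gamma$, the equations $J(\theta)=J(\theta+\gamma)=0$ therefore have real codimension two. Their union over $\theta$ is a null set.

A nonzero real polynomial with frequencies $\pm1$ has exactly two zeros, and they are antipodal. Since $J$ has at least two zeros, (G) implies:

(G′) A real polynomial with frequencies $\pm1$ which vanishes at all real zeros of $J$ is zero.

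*Case 2: $A=\{0\}$ or $A=\{1\}$.* The set $(B-A)\cap(A-B)$ is empty or equals $\{\pm1\}$. So $h=0$ by (G′).

*Case 3: $A=\Omega\cap(s+q\mathbb Z)$ with $q\in\{3,4\}$.* Let $\omega=e^{2\pi i/q}$, fix $\theta$, and put $\theta_m=\theta+2\pi m/q$. Then $\mathbf U(\theta_m)=\omega^{ms}\mathbf U(\theta)$. The vectors $\mathbf V_m=\omega^{-ms}\mathbf V(\theta_m)$ sum to zero, because $\mathbf V$ has no frequency congruent to $s$. Moreover, $\langle\mathbf V_m,\mathbf U(\theta)\rangle=\langle\mathbf V,\mathbf U\rangle(\theta_m)$. The same facts hold for $U$ and $V$. Hence both sequences

$$a_m=h(\theta_m),\qquad b_m=2J(\theta_m)-h(\theta_m)$$

sum to zero. By (4), $a_m$ and $b_m$ are each zero or of the sign of $J(\theta_m)$.

The components of the $\mathbf V_m$ orthogonal to $\mathbf U(\theta)$ also sum to zero. By (3), their lengths are $\sqrt{a_mb_m}/|U(\theta)|$.

Suppose that all $J(\theta_m)$ are nonzero, and that one of them, with index $m_0$, has the sign opposite to all the others. The triangle inequality gives

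$$\Big(\sum_{m\ne m_0}|a_m|\Big)^{1/2}\Big(\sum_{m\ne m_0}|b_m|\Big)^{1/2}=\sqrt{a_{m_0}b_{m_0}}\le\sum_{m\ne m_0}\sqrt{|a_m||b_m|}.$$

So equality holds in the Cauchy–Schwarz inequality. Thus $a_m/(a_m+b_m)$ is the same for all $m\ne m_0$, and by summation also for $m_0$. In particular,

$$h(z)J(\omega z)=h(\omega z)J(z).\tag{5}$$

This sign pattern occurs on an interval of $\theta$. To see this, move $\theta$ across a sign change of $J$. By (G), the number of positive values $J(\theta_m)$ changes by exactly one. It lies between $1$ and $q-1$, since the values sum to zero. As $q\le4$, it equals $1$ or $q-1$ on at least one side. Therefore (5) holds identically.

It remains to show that $J(z)$ and $J(\omega z)$ are coprime almost everywhere. Their resultant is a polynomial in $\operatorname{Re}\mathbf x$ and $\operatorname{Im}\mathbf x$, so one example of full degree $N$ suffices. Note that $q\nmid N$, and take $U=z^a$.

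If $q\nmid2N$, choose $V$ so that $J=\cos N\theta$. A common zero would give $\omega^{2N}=1$, which is false.

Otherwise $q=4$ and $N\equiv2\pmod 4$. Choose $J=\cos N\theta+\cos\theta$. A common complex zero satisfies $\cos\theta=-\cos N\theta=\sin\theta$. Then $\theta\equiv\pi/4\pmod\pi$, so $\cos N\theta=0$ while $\cos\theta\ne0$, a contradiction.

By (5), $J$ divides $h$.

*Case 4: $A=\{0,q\}$ with $q=n-2$.* Here we argue directly. Assume $|x[0]|\ne|x[q]|$. Put $\phi=q\theta/2$, and let a tilde denote multiplication by $e^{-i\phi}$. Then

$$\tilde U=u_1\cos\phi+u_2\sin\phi,\qquad\tilde{\mathbf U}=\mathbf u_1\cos\phi+\mathbf u_2\sin\phi,$$

where $u_1,u_2\in\mathbb C$ are independent over $\mathbb R$. Since $\|\tilde{\mathbf U}\|=|\tilde U|$, the real-linear map $\Phi$ with $\Phi u_i=\mathbf u_i$ is an isometry. Let $\Phi^T$ be its real adjoint, and define $V'=e^{i\phi}\Phi^T\tilde{\mathbf V}$. By (3),

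$$\operatorname{Re}(V'\bar U)=\operatorname{Re}(V\bar U),\qquad|V'|\le|V|.$$

The frequencies of $V'$ lie in $B\cup(q-B)=B\cup\{-1\}$.

The polynomials $U$ and $\bar U$ are coprime. Hence $V'-V=igU$ for a real polynomial $g$ of degree at most one. The constant term of $V'-V$ vanishes, so that of $g$ does too. The inequality $|V'|\le|V|$ reads $2gJ+g^2|U|^2\le0$. Thus $g$ vanishes at the zeros of $J$, and $g=0$ by (G′).

Now $|\Phi^T\tilde{\mathbf V}|=\|\tilde{\mathbf V}\|$, which gives $\tilde{\mathbf V}=\Phi\tilde V$. Write $\Phi w=\mathbf pw+\mathbf p'\bar w$. We obtain

$$\mathbf F=\mathbf pF+\mathbf p'z^q\bar F .$$

The coefficient of $z^{-1}$ shows that $\mathbf p'\,\overline{x[n-1]}=0$. So $\mathbf F=\mathbf pF$ with $\|\mathbf p\|=1$, and $\mathbf X=\mathbf x\mathbf x^\star$.

### C. Proof of Theorem III.1: necessity of (iv)

Let $\nu=1$ and assume (i)–(iii). A closed set is a single point or a full residue class modulo its smallest gap $q\ge2$.

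Each real zero of $J$ forces a kernel on all feasible matrices, so Lemma II.2 cannot be used. We replace it by a relative version. For real $\tau=(\theta_i,c_i)_{i\le r}$, let

$$\mathcal Z_\tau=\{\mathbf y:\ V_{\mathbf y}(\theta_i)=c_iU_{\mathbf y}(\theta_i),\ i\le r\},$$

where $U_{\mathbf y}$ and $V_{\mathbf y}$ are the parts of $\mathbf y$ on $A$ and $B$.

**Lemma VI.1.** *Suppose that, for $\tau$ in an open set, $\dim\mathcal Z_\tau=n-r\ge2$. Suppose that $\mathbf x_\tau\in\mathcal Z_\tau$ and $\mathbf X_\tau$ depend continuously on $\tau$, and that $\mathbf X_\tau$ is feasible for $\mathbf x_\tau$ with range $\mathcal Z_\tau$. Suppose also that, for $\mathbf x_\tau$, each $\theta_i$ is a simple zero of $J$ with $U(\theta_i)\ne0$. Then the pair is not universal.*

*Proof:* Fix $\tau_0$. For $\mathbf x$ near $\mathbf x_{\tau_0}$, the simple zeros persist, and $V/U$ is real at them. This defines a continuous $\tau=\tau(\mathbf x)$ with $\mathbf x\in\mathcal Z_\tau$.

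The matrix $\mathbf X_\tau+\mathbf x\mathbf x^\star-\mathbf x_\tau\mathbf x_\tau^\star$ has the data of $\mathbf x$, and its range lies in $\mathcal Z_\tau$. It is close to $\mathbf X_{\tau_0}$, so it has $n-r$ positive eigenvalues. It is therefore positive semidefinite of rank $n-r\ge2$. ■

*Gap $q=2$.* Take $r=1$ and $T=c_1e^{-i\theta_1}z$ with $c_1\ne0$. Consider those signals $z^a(1+T)$ and $z^a(1+\bar T)$, $a\in A$, which are supported in $\Omega$. There is one for each pair of adjacent samples, so they form a basis of $\mathcal Z_\tau$. They all have the same data (3). Let $\mathbf x_\tau$ be one of them, and let $\mathbf X_\tau$ be the average of their outer products. Lemma VI.1 applies.

*Gap $q\ge5$, or a single point.* Suppose that (iv) fails. After reflecting if necessary, there is $l\in A$ with

$$l-2,\ l-1,\ l+1,\ l+2,\ l+3,\ l+4\in B.\tag{6}$$

This is checked in three cases.

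- If $|A|\ge3$, take an inner point of $A$.
- If $A=\{s,n-1-s'\}$, then (6) holds unless $s,s'\le1$. Those sets are symmetric or are listed in (iv).
- If $A=\{l\}$, we may assume $2\le l<(n-1)/2$. Then $n-1-l\ge4$, since $n\ge7$.

Take $r=2$. Let $(\theta_1,\theta_2,c_1,c_2)$ range over a small open set close to $(\pi/2,-\pi/2,1,-1)$ on which $\theta_1-\theta_2\neq\pi$. Let $T=v_1z+v_2z^2$ solve $T(\theta_i)=c_i$. Then $T$ is close to $-iz$, and

$$\operatorname{Im}T=RL,\qquad R=\cos\Big(\theta-\frac{\theta_1+\theta_2}2\Big)-\cos\frac{\theta_1-\theta_2}2,\qquad L=\bar\lambda z^{-1}+\lambda_0+\lambda z,$$

with $\lambda_0$ close to $-1$ and $\lambda$ close to $0$. Set $\mathbf x_\tau=z^l(1+T)$. Its data (3) are $|U|=1$, $|V|=|T|$ and $\operatorname{Re}(V\bar U)=\operatorname{Re}T$. The $\theta_i$ are simple zeros of $J=\operatorname{Im}T$.

Let $\mathcal Z^0_\tau$ be the space of polynomials supported on $B$ which vanish at $\theta_1$ and $\theta_2$. We claim that

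$$(\operatorname{Im}T)^2=\sum_i|Y_i|^2\tag{7}$$

for polynomials $Y_i$ which span $\mathcal Z^0_\tau$ and depend continuously on $\tau$.

Put $L'=\bar\lambda z^{-1}+w+\lambda z$, with $w=O(|\lambda|)$ chosen so that $RL'$ has no $z^{-1}$ term. By (6), $z^{l+1}RL'\in\mathcal Z_\tau^0$. The leading terms of $L^2$ and $|L'|^2$ agree. So $P=L^2-|L'|^2$ has degree at most one, and it is close to $1$.

For each three consecutive elements of $B$, take the element of $\mathcal Z^0_\tau$ supported on them whose last coefficient is $1$. It exists because $e^{ik(\theta_1-\theta_2)}\ne1$ for $k=1,2$. These $|B|-2$ polynomials form a basis of $\mathcal Z^0_\tau$. Each is supported within four consecutive integers, so it is a monomial times $RK_i$ with $K_i\in\operatorname{span}(1,z)$.

For small $\epsilon>0$, the Fejér–Riesz theorem gives $P-\epsilon\sum_i|K_i|^2=|K_0|^2$, with $K_0\in\operatorname{span}(1,z)$ continuous in $\tau$. By (6), $z^{l+2}RK_0\in\mathcal Z^0_\tau$. The identity

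$$R^2L^2=|RL'|^2+|RK_0|^2+\epsilon\sum_i|RK_i|^2$$

proves (7).

The signal $z^l(1+\operatorname{Re}T)$ lies in $\mathcal Z_\tau$. By (7), its outer product plus those of the $Y_i$ is feasible for $\mathbf x_\tau$. In addition, each $a\in A$ has two adjacent elements of $B$ on at least one side. Accordingly, $z^a(1+T)$ or $z^a(1+\bar T)$ lies in $\mathcal Z_\tau$ and has the same data as $\mathbf x_\tau$.

Let $\mathbf X_\tau$ be the average of these $|A|+1$ feasible matrices. Its range contains $\mathcal Z_\tau^0$ and projects onto $\mathbb C^A$, so it equals $\mathcal Z_\tau$. Lemma VI.1 applies. This completes the proof of Theorem III.1.

### D. Proof of Theorem IV.1

Put $E=F-Z$. Its frequencies lie in $[0,t-1]$.

(a) For a feasible $\mathbf X$, define $p$ by $\langle\mathbf F,\mathbf Z\rangle=F\bar Z-\bar p$. Then

$$\bar p=\langle\mathbf F,\mathbf E\rangle-F\bar E,\qquad 2\operatorname{Re}p=\|\mathbf E\|^2-|E|^2 .$$

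By the first identity, $\bar p$ has no frequency below $-(t-1)$. By the second, it then has none above $t-1$. For the blocking mask, $\bar p=E\bar Z-\langle\mathbf E,\mathbf Z\rangle$ has only negative frequencies.

The Cauchy–Schwarz inequality gives $|F\bar Z-\bar p|\le|F\bar Z|$, that is, $2\operatorname{Re}(pF\bar Z)\ge|p|^2$. By hypothesis $p=0$, and Lemma II.1 applies.

(b) Consider the Hermitian matrix function $\mathbf S$ with entries

$$S_{11}=|E|^2+2\epsilon\operatorname{Re}p,\qquad S_{12}=z^t(E\bar Z-\epsilon\bar p),\qquad S_{22}=|Z|^2 .$$

Its determinant is $2\epsilon\operatorname{Re}(pF\bar Z)-\epsilon^2|p|^2$, so $\mathbf S\succ0$ everywhere for small $\epsilon>0$. By the matrix Fejér–Riesz theorem [17], $\mathbf S=\mathbf H\mathbf H^\star$ for a $2\times2$ matrix polynomial $\mathbf H$ which is invertible on the closed unit disc.

In $\mathbf H=\mathbf S(\mathbf H^\star)^{-1}$, the last factor has only nonpositive frequencies. The two rows of $\mathbf H$ therefore have degrees at most $t-1$ and $n-t-1$. Taking them as $\mathbf E$ and $z^{-t}\mathbf Z$ gives $\|\mathbf Z\|=|Z|$ and $\|\mathbf E+\mathbf Z\|=|F|$. This is a feasible point of rank two.

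### E. Proof of Theorem IV.2

We use Gebelein's inequality [18]: the correlation between functions of two jointly Gaussian vectors is at most the largest canonical correlation of the vectors.

(a) The polynomials $F$ and $Z$ are almost surely coprime. Divide the circle into $8t$ equal half-open arcs. Call an arc *good* if $F\bar Z$ visits all four open quadrants on it.

Suppose that $p\ne0$ has degree at most $t-1$ and that $\operatorname{Re}(pF\bar Z)\ge0$. Each of $\operatorname{Re}p$ and $\operatorname{Im}p$ vanishes identically or has at most $2t-2$ zeros. So on more than half of the arcs, $p$ is nonzero and stays in one closed quadrant. Such an arc is not good. By Theorem IV.1, it suffices to show that at least half of the arcs are good.

Let $m=n-t$ and $y=m^{-1/2}\sum_{j\ge t}x[j]z^j$, and write $Z=\sqrt m\,y+Z_0$. Condition on $x[0],\dots,x[t-1]$, which fixes $E$ and $Z_0$.

If $Z=\zeta E$ at some point, then $F\bar Z=|E|^2(1+\zeta)\bar\zeta$ there. For each open quadrant, fix a disc $\Delta$ inside the unit disc on which $(1+\zeta)\bar\zeta$ lies in that quadrant.

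Take a grid of $Mm$ equally spaced points, where $M$ is a large integer, and let $0<\eta<1$. Call an arc *typical* if

- $|E|+|Z_0|\le\eta\sqrt m$ on it, and
- $|E|^2\ge t/(K^2\sqrt M)$ at half or more of its grid points.

*One typical arc.* Let $N_\Delta$ count the grid points of the arc at which $E\neq0$ and $Z\in E\Delta$. At a point $\theta$, this event places the standard Gaussian $y(\theta)$ in a subset of $\{|y|\le\eta\}$. Its probability is

$$\pi_\theta=(1+O(\eta^2))\frac{\operatorname{area}(\Delta)\,|E(\theta)|^2}{\pi m}\le\eta^2 .$$

The arc has about $Mm/(8t)$ grid points, so $\mu=\mathbb EN_\Delta\ge c_K\sqrt M$.

Let $r$ be the correlation of $y(\theta)$ and $y(\theta')$ for distinct grid points. It is a normalized Dirichlet kernel. Hence $1-|r|^2\ge c'/M^2$ for an absolute $c'>0$, and $\sum_{\theta'}|r|^2\le M$.

The joint density of the two values is at most $\pi^{-2}(1-|r|^2)^{-1}$. So the joint event has probability at most $(1+O(\eta^2))\pi_\theta\pi_{\theta'}(1+M^2|r|^2/c')$. Summing gives

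$$\mathbb P(N_\Delta=0)\le\frac{\operatorname{Var}N_\Delta}{\mu^2}\le\frac{1+O(M^3\eta^2)}{c_K\sqrt M}+O(\eta^2).$$

Given $\delta>0$, choose $M$ large and then $\eta$ small. All four counts of a typical arc are then positive with conditional probability at least $1-\delta$.

*Atypical arcs.* On an arc $\Gamma$ we have $\max_\Gamma|f|^2\le\frac2{|\Gamma|}\int_\Gamma|f|^2+|\Gamma|\int_\Gamma|f'|^2$. Apply this to $E$ and $Z_0$, and use Parseval's identity. The fraction of atypical arcs is at most

$$\frac{C_K}{m\eta^2}\sum_{j<t}|x[j]|^2+3\kappa,\tag{8}$$

where $\kappa$ is the fraction of all grid points with $|E|^2<t/(K^2\sqrt M)$. Each $|E(\theta)|^2$ is exponential with mean at least $t/K^2$, so $\mathbb E\kappa\le M^{-1/2}$.

By passing to subsequences, we may assume that $t/n$ converges.

If $t/n\to0$, then $\delta$ and $M^{-1/2}$ can be taken arbitrarily small. The expected fraction of arcs which are not good tends to zero, and Markov's inequality finishes the proof.

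Now suppose that the limit is positive. Fix $\delta=1/8$, and choose $M$, $\eta$ and finally $c$ so that (8) has mean at most $1/8$ whenever $t\le cn$. The first term of (8) concentrates, since $t\to\infty$. The squared correlation of $E(\theta)$ and $E(\theta')$ has average at most $K^4/t$ over pairs of grid points. So $\kappa$ concentrates by Gebelein's inequality.

Each arc now has a bounded number of grid points. Up to unimodular factors, the covariance matrix of $y$ at these points approaches a sinc matrix on distinct nodes, which is positive definite. The cross-covariances between arcs at distance at least $m^{-1/2}$ tend to zero uniformly.

By Gebelein's inequality, the fraction of typical arcs with some $N_\Delta=0$ therefore has conditional variance $o(1)$. With high probability, the fraction of arcs which are not good is at most $1/4+o(1)$. This proves (a).

(b) Center the two fields by setting $F_c=e^{-i(n-1)\theta/2}F$ and $Z_c=e^{-i(n+t-1)\theta/2}Z$. Put $f=F_c\bar Z_c=e^{it\theta/2}F\bar Z$. Almost surely $f$ has no real zero.

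Let $G$ be a centered sum of $m$ consecutive frequencies with i.i.d. standard complex Gaussian coefficients. Then $G(\theta)$ and $G'(\theta)$ are independent, with variances $m$ and $m(m^2-1)/12$. For independent standard complex Gaussians $\xi$ and $\xi'$,

$$\mathbb E|\operatorname{Im}(\xi'/\xi)|=\mathbb E|\operatorname{Im}\xi'|\cdot\mathbb E|\xi|^{-1}=1 .$$

So the total variation of $\arg G$ on $[0,2\pi]$ has mean $\pi\sqrt{(m^2-1)/3}$.

The normalized pairs $(G,G')$ at two fixed distinct points become independent as $m\to\infty$. Truncation and Chebyshev's inequality show that the total variation is $\pi m/\sqrt3+o(m)$ in probability. For bounded $m$ it is $o(n)$ by Markov's inequality. Hence, with high probability,

$$\frac1\pi\int_0^{2\pi}|(\arg f)'|\,d\theta\le\frac{2n-t}{\sqrt3}+o(n)\le t-2 .$$

The left side is the average, over $\gamma\in[0,\pi)$, of the number of zeros of $\operatorname{Re}(e^{-i\gamma}f)$ in $[0,2\pi)$. Choose $\gamma$ for which these zeros $\theta_1,\dots,\theta_k$ are simple and $k\le t-2$. Since $f(\theta+2\pi)=(-1)^tf(\theta)$, we have $k\equiv t\pmod 2$.

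Let $p_0=\pm\prod_i\sin\frac{\theta-\theta_i}2$, with the sign chosen so that $p_0\operatorname{Re}(e^{-i\gamma}f)\ge0$. Equality holds only at the $\theta_i$. By interpolation, choose a real $p_1$ with frequencies $-k/2,\dots,k/2$ such that $p_1=-\operatorname{Im}(e^{-i\gamma}f)$ at every $\theta_i$. For small $\epsilon'>0$,

$$\operatorname{Re}\big((p_0+i\epsilon'p_1)e^{-i\gamma}f\big)>0\quad\text{everywhere}.$$

The polynomial $p=e^{it\theta/2-i\gamma}(p_0+i\epsilon'p_1)$ has integer frequencies in $[1,t-1]$. Theorem IV.1(b) applies.

### F. Proof of Theorem IV.3

Let $F_s$ be the part of $F$ with frequencies congruent to $s$ modulo $q$, and let $S_{ss'}(\theta)=\langle\mathbf F_s,\mathbf F_{s'}\rangle$. The data at the $q$ points $\theta+2\pi m/q$ determine

$$\mathcal B(\mathbf S)=\Big(\sum_sS_{s,s+k},\ \sum_sr_sr_{s+k}S_{s,s+k}\Big)_{k\in\mathbb Z_q}.$$

Relabel cyclically so that $r_0$ is the largest value. We construct a dual certificate for this $q\times q$ problem, in the manner of [1], [5].

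Let $\mathcal T_{\mathbf y}=\{\mathbf y\mathbf w^\star+\mathbf w\mathbf y^\star:\mathbf w\in\mathbb C^q\}$. Since $r_k\ne r_{-k}$ for $k\ne0$, the map $\mathcal B$ is injective on $\mathcal T_{\mathbf e_0}$. So for $\mathbf y$ near $\mathbf e_0$, the map $\mathcal B^\star$ followed by projection onto $\mathcal T_{\mathbf y}$ has a uniformly bounded right inverse.

The matrix $\operatorname{diag}(r_0^2-r_s^2)$ lies in the range of $\mathcal B^\star$. It is positive semidefinite with kernel $\mathbb C\mathbf e_0$. A small correction therefore gives a matrix $\mathbf W\succcurlyeq0$ in that range with kernel $\mathbb C\mathbf y$.

If $\mathbf S\succcurlyeq0$ and $\mathcal B(\mathbf S)=\mathcal B(\mathbf y\mathbf y^\star)$, then $\operatorname{tr}(\mathbf W\mathbf S)=0$. Comparing traces gives $\mathbf S=\mathbf y\mathbf y^\star$. This conclusion holds for all $\mathbf y$ in a nonempty open cone.

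Let $L=\lfloor n/q\rfloor$. At the points $\theta=2\pi m/(qL)$, $0\le m<L$, the vectors $L^{-1/2}(F_s(\theta))_s$ are independent standard Gaussians, up to a uniform $o(1)$ error from the last $n-qL$ samples. With high probability, one of them lies in the cone.

In that case $\langle\mathbf F_s,\mathbf F_{s'}\rangle=F_s\bar F_{s'}$ on an interval, and hence everywhere. Thus $F_0\mathbf F_s=F_s\mathbf F_0$ for all $s$. Almost surely $F_0$ and $F_1$ are coprime, so Lemma II.1 gives $\mathbf F=F\mathbf C$ and $\mathbf X=\mathbf x\mathbf x^\star$.
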